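\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\SRB}{\mathcal{S}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf Converging bounds on observable chaos in three-dimensional flows via jets and semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A global attractor contains all unstable equilibria, periodic orbits and horseshoes. Bounds that hold on the whole attractor therefore cannot tell whether typical trajectories are chaotic. We give a linear program that sees only the chaos of typical trajectories. Let $\Lambda$ be the Lebesgue essential supremum of the positive part of the top Lyapunov exponent, taken over the trajectories that stay in a compact set $X$. For a polynomial vector field in dimension at most three, whose global attractor is non-empty and lies in the interior of $X$, the optimal value is $\max\{\beta,\Lambda\}$, where $\beta>0$ is a freely chosen discount rate. No hyperbolicity is assumed. For polynomial families of such systems and $\gamma>0$, a second program returns the volume of the set of parameters with $\Lambda\geq\gamma$. For basic semialgebraic data, sum-of-squares techniques then give upper bounds converging to $\Lambda$ and outer approximations converging in measure to that parameter set. The bounds are valid in every dimension, and they remain sharp if the flow contracts three-dimensional volumes. A four-dimensional example shows that sharpness needs some restriction of this kind.
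\end{abstract}

\section{Introduction}

Attractors of polynomial differential equations can be approximated by convex optimization \cite{SK,JP}. Schlosser \cite{Schlosser} combined these two works into a linear program (LP) over almost Lyapunov functions, whose sum-of-squares (SOS) tightenings give converging outer approximations of the global attractor (GA). However, the GA is usually not what an experiment shows, because it also contains every unstable invariant set. In the Van der Pol example of \cite{Schlosser} the limit cycle is obtained by cutting the unstable equilibrium out of the constraint set. For a chaotic system this is not possible, since unstable orbits lie inside the observed attractor. Conversely, the GA may contain a horseshoe while almost every trajectory converges to a stable cycle. So a basic question remains after the GA has been enclosed: is there chaos in it that can be observed, how strong is it, and for which parameters does it occur?

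The available convex bounds on Lyapunov exponents have the same limitation. Those of Oeri and Goluskin \cite{OG} converge to the largest exponent over \emph{all} trajectories, which, as the authors point out, usually exceeds the exponent of typical ones. For the classical Lorenz system they cannot go below the eigenvalue $11.8$ of the origin, while simulations give about $0.9$. To get past unstable orbits it has been proposed to add noise \cite{FGHC} or to fit simulation data \cite{KHM}. Neither gives guaranteed bounds for typical trajectories of the deterministic system.

In this paper we solve the problem for the top Lyapunov exponent in dimension three. Let $\Lambda$ be the essential supremum of its positive part with respect to Lebesgue measure. Suppose that the GA is non-empty and lies in the interior of the constraint set, and that the dimension is at most three or the flow contracts three-dimensional volumes. We prove the following.
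\begin{enumerate}
\item For every $\beta>0$, an explicit LP with polynomial data has the optimal value $\max\{\beta,\Lambda\}$ (Theorem \ref{thm:main}).
\item For a polynomial family of such systems and $\gamma>0$, the set of parameters with $\Lambda\geq\gamma$ is compact, and its volume is the optimal value of an LP of the type used in \cite{Schlosser} (Theorem \ref{thm:param}).
\item For basic semialgebraic data, both LPs are solved by converging hierarchies of semidefinite programs (SDPs), with a guaranteed bound at every level (Theorem \ref{thm:sos}).
\end{enumerate}
Equilibria, homoclinic tangencies and infinitely many coexisting attractors are allowed. This matters in the second statement, because without uniform hyperbolicity chaotic parameters tend to form Cantor-like sets of positive measure, as in \cite{BC}. In dimension four the first statement fails in general (Proposition \ref{prop:four}).

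The idea is to follow short curves instead of points. Their Taylor coefficients, rescaled by a feedback law, solve a polynomial differential equation with bounded solutions. Derivatives along the curve average to zero on almost every trajectory, but not on all of them, and so they can be added to a Lyapunov inequality. Rescaling curves to control their derivatives goes back to Yomdin \cite{Yomdin}. Burguet \cite{Burguet} used it to show that, for $\C^\infty$ surface diffeomorphisms, a positive exponent on a set of positive area yields a Sinai--Ruelle--Bowen (SRB) measure. See \cite{BCS} for related continuity properties of exponents and \cite{BOB} for higher dimensions. Our proof gives a counterpart of Burguet's existence statement for flows along the way. What is new is that the combinatorial reparametrizations of these works are replaced by one polynomial vector field and linear identities, which makes the problem convex. Integration by parts along unstable curves is also used in numerical linear response \cite{CW}, and Stokes constraints were brought into SOS hierarchies in \cite{Lasserre}.

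\section{Notations}

We write $\lambda$ for Lebesgue measure, $\mathcal{H}^1$ for length (one-dimensional Hausdorff measure) and $\mathring{X}$ for the interior of $X$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Polynomials in the variables $z$ form the space $\R[z]$, and $\R[z]_k$ is the subspace of degree at most $k$. The Lyapunov exponents at a Lyapunov regular point are $\chi_1\geq\dots\geq\chi_n$, counted with multiplicity. For an ergodic measure $m$ we denote them by $\chi_i(m)$. The entropy of the time-one map with respect to $m$ is $h(m)$.

\section{Setting and preliminary definitions}

Let $f:\R^n\to\R^n$ be polynomial, let $X\subset\R^n$ be compact, and let $\varphi_t$ be the flow of
\begin{equation}\label{eq:ode}
\dot x=f(x).
\end{equation}
Only trajectories in $X$ matter. We therefore fix a closed cube $Q$ with $X\subset\mathring Q$ and multiply $f$ by a smooth cutoff that equals one near $X$ and is supported in $\mathring Q$, without changing notation. Then $\varphi_t$ is defined for all $t\in\R$. It can be viewed as a smooth flow on a torus, so results for compact manifolds apply.

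\begin{definition}
\begin{enumerate}
\item $M_+$ is the set of all $x$ with $\varphi_t(x)\in X$ for all $t\geq0$. The GA $\A$ is the set of all $x$ with $\varphi_t(x)\in X$ for all $t\in\R$, see \cite{SK}.
\item The observable exponent $\Lambda$ is the smallest number $u\geq 0$ such that
\[
\limsup_{t\to\infty}\tfrac1t\log\|D\varphi_t(x)\|\leq u\quad\text{for $\lambda$-almost every }x\in M_+.
\]
\item For $x\in\A$, the unstable set $W^u(x)$ consists of all $y$ such that $|\varphi_{-t}(y)-\varphi_{-t}(x)|\to0$ exponentially as $t\to\infty$. A Borel set $N\subset\A$ is $u$-null if $\mathcal H^1(N\cap W^u(x))=0$ for all $x\in\A$.
\item Let $m$ be an invariant probability measure on $\A$ with $\chi_1>0$ almost everywhere. Then almost every $W^u(x)$ is an immersed manifold whose dimension is the number of positive exponents. A measurable partition is subordinate to $W^u$ if the atom of almost every $x$ is a neighbourhood of $x$ in $W^u(x)$. We call $m$ an SRB measure if its conditional measures for such partitions are absolutely continuous with respect to the volume of $W^u(x)$.
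\item $\SRB$ is the set of ergodic SRB measures on $\A$ that have one positive exponent, one zero exponent and otherwise negative exponents.
\end{enumerate}
\end{definition}

Our bounds will be valid without further conditions. For sharpness we need two assumptions.

\begin{assumption}\label{as:int}
$\emptyset\neq\A\subset\mathring X$.
\end{assumption}

\begin{assumption}\label{as:dim}
Every ergodic measure on $\A$ with positive entropy has at most two non-negative exponents.
\end{assumption}

We use the following classical results of smooth ergodic theory.

\begin{theorem}\label{thm:pesin}
Let $m$ be an invariant probability measure on $\A$.
\begin{enumerate}
\item[(a)] \textup{(\cite{Walters,Ruelle78})} $h(m)$ is the mean of the entropies of the ergodic components of $m$. Further,
$h(m)\leq\int\sum_i\max\{\chi_i,0\}\,dm$, and the same holds with $-\chi_i$ in place of $\chi_i$.
\item[(b)] \textup{(\cite{LS,LY})} If $\chi_1>0$ almost everywhere, then $h(m)=\int\sum_i\max\{\chi_i,0\}\,dm$ if and only if $m$ is an SRB measure.
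\item[(c)] \textup{(Absolute continuity, \cite{Pesin,PS})} Let $\Sigma$ be a submanifold. Let $\Omega\subset\Sigma$ have positive volume in $\Sigma$ and consist of Lyapunov regular points at which $T\Sigma$ is complementary to the sum of the Oseledets spaces with negative exponents. Then there is a set of positive Lebesgue measure of points $y$ such that $|\varphi_t(y)-\varphi_t(x)|\to0$ exponentially for some $x\in\Omega$.
\item[(d)] \textup{(\cite[Section 4]{Ruelle79})} If $x$ is Lyapunov regular and $|\varphi_t(y)-\varphi_t(x)|\to0$ exponentially, then $\frac1t\log\|D\varphi_t(y)\|\to\chi_1(x)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:auto}
Assumption \ref{as:dim} always holds for $n\leq3$, because by (a) positive entropy forces a negative exponent. For any $n$ it holds if the flow contracts three-dimensional volumes on $\A$ at an exponential rate, because then $\chi_1+\chi_2+\chi_3<0$. For this it suffices that the three largest eigenvalues of $Df+Df^T$ have negative sum on $X$.
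\end{remark}

\begin{lemma}\label{lem:erg}
Let $m$ be an invariant probability measure on $\A$.
\begin{enumerate}
\item[(a)] If $h(m)=0$, then $m$ is carried by a $u$-null set.
\item[(b)] If $m$ has exactly one positive exponent almost everywhere and vanishes on all $u$-null sets, then $m$ is an SRB measure.
\item[(c)] If $m\in\SRB$ and Assumption \ref{as:int} holds, then there is a subset of $M_+$ of positive Lebesgue measure on which $\frac1t\log\|D\varphi_t\|\to\chi_1(m)$ and $\frac1t\int_0^tg\circ\varphi_\tau\,d\tau\to\int g\,dm$ for all continuous $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each coordinate $i$ and Lebesgue almost every $c\in\R$ we have $m(\{|x_i-c|<\varepsilon\})=O(\varepsilon)$. Choose countably many half-spaces $E=\{x_i\leq c\}$ with this property that separate points. By the Borel--Cantelli lemma, for almost every $x$ and each $E$, the distance from $\varphi_{-k}(x)$ to $\partial E$ is at least $k^{-2}$ for large $k\in\N$. Since the entropy is zero, $1_E$ agrees almost everywhere with a function of $(1_E\circ\varphi_{-k})_{k\geq1}$. By induction, it agrees almost everywhere with a function of $(1_E\circ\varphi_{-k})_{k\geq l}$, for every $l$.

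Let $N$ be a Borel set of full measure on which all these statements hold. If $x,y\in N$ and $y\in W^u(x)$, then $1_E(\varphi_{-k}(x))=1_E(\varphi_{-k}(y))$ for large $k$. Hence $1_E(x)=1_E(y)$ for all $E$, so $x=y$. Thus $N$ is $u$-null.

(b) Take a subordinate partition with conditional measures $m_x$. Take a Borel set of full measure consisting of points $x$ for which $W^u(x)$ is a curve and the atom of $x$ is a neighbourhood of $x$ in it. Let $N$ be its subset on which the upper density of $m_x$ at $x$ with respect to arc length is infinite. By the differentiation theorem on the line, $N$ has zero length in each atom and carries the singular part of almost every $m_x$. A curve contains only countably many atoms with non-empty interior, so $N$ is $u$-null. Therefore $m(N)=0$ and the singular parts vanish.

(c) Let $\Omega\subset\A$ be the set of Lyapunov regular points that have the exponents and the time averages of $m$. It is invariant and has full measure. Since $m$ is an SRB measure, $\Omega$ has positive length in some unstable curve. Let $\Gamma$ be a short arc of this curve around a density point of $\Omega$ in $\Omega$. For small $\varepsilon$, the set $\Sigma=\bigcup_{|t|<\varepsilon}\varphi_t(\Gamma)$ is a surface in which $\Omega$ has positive area. At points of $\Omega$ its tangent plane is spanned by the unstable direction and by $f$, so Theorem \ref{thm:pesin}(c) applies. The resulting points $y$ have the required limits, by Theorem \ref{thm:pesin}(d) and uniform continuity of $g$. They converge to $\A\subset\mathring X$. Hence, for some $k\in\N$, a subset of them of positive measure is mapped into $M_+$ by $\varphi_k$. Its image is the set we need.
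\end{proof}

The last tool is Smirnov's decomposition of vector measures into curves.

\begin{theorem}[{\cite{Smirnov}, \cite[Corollary 3.3]{PaS}}]\label{thm:smirnov}
Let $T$ be a compactly supported finite $\R^d$-valued measure on $\R^d$ whose divergence is a finite measure. Then there is a finite positive measure $\eta$ on Lipschitz curves $\theta:[0,1]\to\supp T$ such that, for all bounded Borel vector fields $\omega$,
\[
\int\omega\cdot dT=\int\!\!\int_0^1\omega(\theta)\cdot\theta'\,ds\,d\eta,
\qquad |T|(\R^d)=\int\!\!\int_0^1|\theta'|\,ds\,d\eta .
\]
\end{theorem}

\section{Two linear programs that see all trajectories}

For a discount rate $\beta>0$, the LP of \cite{Schlosser} minimizes $\int_Xw\,dx+\varepsilon\lambda(X)$ over $\varepsilon\geq0$ and functions $w,J,v$ that satisfy, on $X$,
\begin{equation}\label{lp:ga}
\begin{gathered}
w\geq0,\qquad J\geq0,\qquad w+J-v\geq1,\\
\nabla J\cdot f+J+v\leq\varepsilon,\qquad\beta v-\nabla v\cdot f\geq0.
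\end{gathered}
\end{equation}
Under the assumptions made there, its value is $\lambda(\A)$. The LP of \cite{OG} minimizes $u$ over functions $V(x,\xi)$ that satisfy, for $x\in X$ and $|\xi|=1$,
\begin{equation}\label{lp:og}
\xi\cdot Df\,\xi+f\cdot\nabla_xV+\big(Df\,\xi-(\xi\cdot Df\,\xi)\xi\big)\cdot\nabla_\xi V\leq u.
\end{equation}
Both are justified by integrating along a single trajectory, so their conclusions hold for every trajectory. For instance, (\ref{lp:og}) forces $u$ to be at least every real eigenvalue of every equilibrium in $X$. The table compares the convex approaches mentioned so far.
\[
\begin{array}{|l|c|c|c|c|}
\hline
&\text{\cite{Schlosser,OG}}&\text{noise \cite{FGHC}}&\text{data \cite{KHM}}&\text{this paper}\\ \hline
\text{Uses only the equations}&\checkmark&\checkmark&&\checkmark\\ \hline
\text{Guarantees for (\ref{eq:ode})}&\checkmark&&&\checkmark\\ \hline
\text{Targets typical orbits}&&\checkmark&\checkmark&\checkmark\\ \hline
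\end{array}
\]

\section{A lifted approach}

Fix $\beta>0$, a bound $L\geq\max_X\|Df\|$ and an integer $r\geq1$ with
\begin{equation}\label{eq:r}
(r+1)\beta>L.
\end{equation}
For vectors $z_0,z_1,\ldots\in\R^n$ let $F_j$ be the Taylor coefficient of $\sigma^j$ in $f(z_0+z_1\sigma+z_2\sigma^2+\cdots)$. Then $F_0=f(z_0)$, and for $j\geq1$
\[
F_j=Df(z_0)z_j+G_j(z_0,\dots,z_{j-1}),\qquad G_1=0.
\]
We call $z=(z_0,\dots,z_r)$ a jet and consider the system
\begin{equation}\label{eq:jet}
\dot z_j=F_j-j\,a(z)\,z_j,\qquad a(z):=\beta+\sum_{i=1}^r|z_i|^2 .
\end{equation}
It transports a curve by the flow and slows down its parametrization at the rate $a$.

Choose $R_1,\dots,R_{r+1}\geq1$ and then $B$, in this order, as follows. With $C_j$ a bound for $|G_j|$ on $\{z_0\in X,\ |z_i|\leq R_i\text{ for }1\leq i<j\}$, we require
\begin{equation}\label{eq:radii}
\begin{gathered}
R_j^3>LR_j+C_j\quad(1\leq j\leq r),\qquad \big((r+1)\beta-L\big)R_{r+1}>C_{r+1},\\
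\beta B>2\sum_{j=1}^r(j+1)R_jR_{j+1}.
\end{gathered}
\end{equation}
The lifted constraint set is
\[
Y:=\{(z,z_{r+1},b):\ z_0\in X,\ |z_j|\leq R_j\ (1\leq j\leq r+1),\ b\in[-B,B]\}.
\]
For functions $V,\psi$ of the jet $z$ we define
\begin{align*}
\LL V&:=\sum_{j=0}^r(F_j-j\,a\,z_j)\cdot\nabla_{z_j}V,\\
\DD\psi&:=b\,\psi+\sum_{j=0}^r\big(j\,b\,z_j+(j+1)z_{j+1}\big)\cdot\nabla_{z_j}\psi .
\end{align*}
Thus $\LL$ is the derivative along (\ref{eq:jet}). The next lemma shows that $\DD\psi$ is a derivative with respect to the initial point.

We also need to lift trajectories that leave $X$. By (\ref{eq:r}) there is a smooth function $\tilde\beta\geq\beta$ that equals $\beta$ near $X$ and satisfies $(r+1)\tilde\beta>\|Df\|$ on $Q$. In the next two lemmas, the term $\beta$ in $a$ is replaced by $\tilde\beta(z_0)$, which changes nothing on $Y$. Fix a coordinate vector $\xi$ and write $\partial:=\xi\cdot\nabla_x$. The \emph{lift} of $x\in Q$ consists of the solution $z_0,\dots,z_{r+2}$ of (\ref{eq:jet}) with initial value $(x,\xi,0,\dots,0)$, together with
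\[
\rho(t):=\exp\Big(-\int_0^ta(z(\tau))\,d\tau\Big),\qquad b:=\partial\rho .
\]

\begin{lemma}\label{lem:lift}
The lift exists for all $t\geq0$ and satisfies, for every polynomial $\psi$,
\begin{equation}\label{eq:ids}
z_1=\rho\,D\varphi_t(x)\xi,\qquad\partial\big(\rho\,\psi(z)\big)=\DD\psi .
\end{equation}
For every polynomial $p$ in $(z,z_{r+1},b)$, both $p$ and $\rho\,\partial p$ are bounded along the lift, uniformly in $x\in Q$ and $t\geq0$. If $x\in M_+$, then $(z,z_{r+1},b)\in Y$ for all $t\geq0$.
\end{lemma}

\begin{proof}
Wherever $z_j\neq0$ we have
\begin{equation}\label{eq:norm}
\tfrac{d}{dt}|z_j|\leq\big(\|Df(z_0)\|-j\,a\big)|z_j|+|G_j|.
\end{equation}
For $1\leq j\leq r$ we have $ja\geq|z_j|^2$. For $j>r$ the bracket is bounded above by a negative constant, by the choice of $\tilde\beta$. Since $G_j$ depends only on $z_0,\dots,z_{j-1}$, induction on $j$ shows that $z_0,\dots,z_{r+2}$ are uniformly bounded. In particular the lift exists for all $t\geq0$.

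The coefficients satisfy $F_j(z_0,\rho z_1,\dots,\rho^jz_j)=\rho^jF_j(z_0,\dots,z_j)$. Hence $y_j=\rho^{-j}z_j$ solves $\dot y_j=F_j(y_0,\dots,y_j)$. So does $\partial^j\varphi_t(x)/j!$, with the same initial value. Therefore $z_j=\rho^j\partial^j\varphi_t(x)/j!$, and differentiating gives
\begin{equation}\label{eq:dz}
\rho\,\partial z_j=j\,b\,z_j+(j+1)z_{j+1},\qquad0\leq j\leq r+1.
\end{equation}
This proves (\ref{eq:ids}).

Applying $\partial$ to $\dot\rho=-a\rho$ and using (\ref{eq:dz}), we get $b(0)=0$ and
\begin{equation}\label{eq:b}
\dot b=-Ab-H,
\end{equation}
where
\[
A=a+2\sum_{j=1}^rj|z_j|^2\geq\beta,\qquad H=\nabla\tilde\beta(z_0)\cdot z_1+2\sum_{j=1}^r(j+1)z_j\cdot z_{j+1}.
\]
So $b$ is bounded. By (\ref{eq:dz}), $\rho\,\partial z_j$ is bounded for $j\leq r+1$, and hence so are $\rho\,\partial A$ and $\rho\,\partial H$. The function $b_1:=\rho\,\partial b$ satisfies $b_1(0)=0$ and
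\[
\dot b_1=-(a+A)b_1-b\,\rho\,\partial A-\rho\,\partial H,
\]
so it is bounded as well. The claim on $p$ follows from the chain rule.

If $x\in M_+$, then $\|Df\|\leq L$, $\tilde\beta=\beta$ and $\nabla\tilde\beta=0$ along the trajectory. By (\ref{eq:radii}), (\ref{eq:norm}) and induction on $j$, the norm $|z_j|$ is strictly decreasing whenever it equals $R_j$. By (\ref{eq:radii}) and (\ref{eq:b}), the same holds for $|b|$ at the value $B$. Hence the lift stays in $Y$.
\end{proof}

The following lemma is what separates typical trajectories from exceptional ones.

\begin{lemma}\label{lem:conc}
Let $\psi\in\R[z]$ and let $S_t(x):=\int_0^t\DD\psi\,d\tau$, taken along the lift of $x$. There are $c,C>0$ such that for all $\delta,t>0$
\[
\lambda(\{x\in Q:|S_t(x)|\geq\delta t\})\leq Ce^{-c\delta^2t}.
\]
In particular $S_t/t\to0$ almost everywhere in $Q$.
\end{lemma}

\begin{proof}
Let $K>0$ bound $|\psi|$, $|\DD\psi|$ and $|\rho\,\partial\DD\psi|$ along the lifts. Since $\rho(t)/\rho(\tau)\leq e^{-\beta(t-\tau)}$ for $\tau\leq t$, we have $|\rho(t)\,\partial S_t|\leq K/\beta$.

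Let $\Gamma$ be a segment that crosses $Q$ in the direction $\xi$, and let $\ell$ be its length. For $|q|\leq\beta/(2K)$ put $I(t)=\int_\Gamma e^{qS_t}\,ds$. By (\ref{eq:ids}) and integration by parts,
\begin{align*}
I'(t)&=q\int_\Gamma e^{qS_t}\,\partial(\rho\psi)\,ds
=q\big[e^{qS_t}\rho\psi\big]_{\partial\Gamma}-q^2\int_\Gamma e^{qS_t}\,\psi\,\rho\,\partial S_t\,ds\\
&\leq\beta e^{-\beta t/2}+\frac{q^2K^2}{\beta}I(t).
\end{align*}
For the boundary term we used $|qS_t|\leq\beta t/2$ and $\rho\leq e^{-\beta t}$. Gr\"onwall's inequality gives $I(t)\leq(\ell+2)e^{q^2K^2t/\beta}$.

For $\delta>K$ the set in the statement is empty. For $\delta\leq K$ take $q=\pm\beta\delta/(2K^2)$. By Markov's inequality, the set meets $\Gamma$ in length at most $2(\ell+2)e^{-\beta\delta^2t/(4K^2)}$. Fubini's theorem gives the estimate. The last claim follows from the Borel--Cantelli lemma at integer times and from $|\dot S_t|\leq K$.
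\end{proof}

\subsection{An LP for the observable exponent}

For a polynomial $g=g(z_0)$ we propose the LP
\begin{equation}\label{lp:main}
\begin{array}{rl}
p^*(g)=\inf&u\\
\text{s.t.}&(u,V,\psi)\in\R\times\R[z]\times\R[z]\\
&a+g+\LL V+\DD\psi\leq u\quad\text{on }Y.
\end{array}
\end{equation}
The main case is $g=0$. We first show that feasible points give bounds. This needs neither of the two assumptions.

\begin{proposition}\label{prop:valid}
Let $(u,V,\psi)$ be feasible for (\ref{lp:main}) and put
\[
\Phi_t(x):=\log\|D\varphi_t(x)\|+\int_0^tg(\varphi_\tau(x))\,d\tau .
\]
Then $\limsup_{t\to\infty}\Phi_t/t\leq u$ almost everywhere on $M_+$. Further, there are $c,C>0$ such that for all $\delta,t>0$
\begin{equation}\label{eq:ld}
\lambda(\{x\in M_+:\Phi_t(x)\geq(u+\delta)t+C\})\leq Ce^{-c\delta^2t}.
\end{equation}
\end{proposition}

\begin{proof}
For $x\in M_+$ the lift stays in $Y$, so we can integrate the constraint along it. With (\ref{eq:ids}) this gives
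\[
\log|D\varphi_t(x)\xi|+\int_0^tg\,d\tau\leq\log R_1+\int_0^t(a+g)\,d\tau\leq\log R_1+2\max_Y|V|+ut-S_t(x).
\]
We have $\|D\varphi_t\|\leq\sqrt n\max_\xi|D\varphi_t\,\xi|$, where $\xi$ runs over the coordinate vectors. Both claims now follow from Lemma \ref{lem:conc}.
\end{proof}

For the converse we use the dual problem, as in \cite{TGD}. Let $\mathcal M$ be the set of probability measures $\mu$ on $Y$ with
\begin{equation}\label{eq:dualcon}
\int\LL V\,d\mu=0,\qquad\int\DD\psi\,d\mu=0
\end{equation}
for all polynomials $V,\psi$. By density, (\ref{eq:dualcon}) then holds for all $\C^1$ functions. The maximum of a continuous function on $Y$ equals the maximum of its integral over the weak-$*$ compact convex set of probability measures. So Sion's minimax theorem \cite{Sion} gives
\begin{equation}\label{eq:dual}
p^*(g)=\max_{\mu\in\mathcal M}\int(a+g)\,d\mu
\end{equation}
whenever $\mathcal M\neq\emptyset$. The next proposition is the core of the paper. It says that the linear identities (\ref{eq:dualcon}) allow $a$ to exceed $\beta$ only over SRB measures.

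\begin{proposition}\label{prop:structure}
Let Assumption \ref{as:dim} hold and let $\mu\in\mathcal M$. Then the $z_0$-marginal of $\mu$ is a sum $m_0+m_1$ of non-negative invariant measures on $\A$, such that almost every ergodic component of $m_1$ belongs to $\SRB$ and
\begin{equation}\label{eq:cost}
\int a\,d\mu=\beta\,m_0(\A)+\int\chi_1\,dm_1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu$ be the $z$-marginal of $\mu$. Let $\hat\varphi_t$ be the flow of (\ref{eq:jet}) on jets, cut off outside a neighbourhood of $\supp\nu$. The first identity in (\ref{eq:dualcon}), applied to $V\circ\hat\varphi_t$, gives $\frac d{dt}\int V\circ\hat\varphi_t\,d\nu=0$. So $\nu$ and its support are invariant for all $t\in\R$. In particular $z_0\in\A$ on $\supp\nu$. On this support
\begin{equation}\label{eq:z1}
z_1(t)=e^{-\int_0^ta\,d\tau}\,D\varphi_t(z_0)z_1,\qquad t\in\R .
\end{equation}
Hence the restrictions $\nu_0$ and $\nu_1$ of $\nu$ to $\{z_1=0\}$ and $\{z_1\neq0\}$ are invariant. Let $m_0$ and $m_1$ be their $z_0$-marginals. Since $|z_1(-t)|\leq R_1$ and $a\geq\beta$, (\ref{eq:z1}) also gives
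\begin{equation}\label{eq:back}
|D\varphi_{-t}(z_0)z_1|\leq R_1e^{-\beta t}\qquad\text{for }z\in\supp\nu,\ t\geq0 .
\end{equation}

\emph{Step 1: $a=\beta$ holds $\nu_0$-almost everywhere.}
For $1\leq j<r$ take $\psi_\varepsilon=(z_j\cdot z_{j+1})\,e^{-|z_j|^2/\varepsilon^2}$. As $\varepsilon\to0$, both $\psi_\varepsilon$ and $\nabla_{z_{j+1}}\psi_\varepsilon$ tend to zero uniformly on $Y$. The gradient $\nabla_{z_j}\psi_\varepsilon$ stays bounded and tends pointwise to $z_{j+1}1_{\{z_j=0\}}$. By (\ref{eq:dualcon}) and dominated convergence,
\[
\int_{\{z_j=0\}}|z_{j+1}|^2\,d\nu=0 .
\]
Thus, almost everywhere, $z_1=0$ implies $z_2=\dots=z_r=0$. If $\nu_1=0$ we are done, so assume $\nu_1\neq0$.

\emph{Step 2: $m_1$ vanishes on $u$-null sets.}
Let $\Xi(z)$ and $\bar b(z)$ be the conditional expectations, given $z$, of $\big(jbz_j+(j+1)z_{j+1}\big)_{j=0}^r$ and of $b$. We choose bounded Borel versions with $\Xi_0(z)=z_1$. The second identity in (\ref{eq:dualcon}) says that $T=\Xi\,\nu$ has divergence $\bar b\,\nu$. Let $\eta$ be given by Theorem \ref{thm:smirnov}. Take $\omega=\Xi/|\Xi|$, with $\omega=0$ where $\Xi=0$, and compare the two identities of that theorem. It follows that $\eta$-almost every curve $\theta=(\theta_0,\dots,\theta_r)$ satisfies $\theta'=|\theta'|\,\omega(\theta)$ almost everywhere.

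Fix such a curve and a compact interval $I$ on which $\theta_1\neq0$. On $I$ we have $|\Xi(\theta)|\geq|\theta_1|\geq\mathrm{const}>0$, so $\theta_0'$ is a bounded multiple of $\theta_1$. The curve lies in $\supp\nu$, so by (\ref{eq:back}) the length of $\varphi_{-t}\circ\theta_0|_I$ is $O(e^{-\beta t})$. Hence $\theta_0(I)$ lies in a single unstable set. If $N$ is $u$-null, the area formula gives $\int_I1_N(\theta_0)|\theta_0'|\,ds=0$.

Countably many such intervals cover $\{\theta_1\neq0\}$. Testing $T$ with the field that equals $(1_N(z_0)z_1/|z_1|,0,\dots,0)$ for $z_1\neq0$ and vanishes otherwise, we get
\[
\int1_N(z_0)|z_1|\,d\nu\leq\int\!\!\int_{\{\theta_1\neq0\}}1_N(\theta_0)|\theta_0'|\,ds\,d\eta=0 .
\]
Thus $m_1(N)=0$.

\emph{Step 3: the exponents of $m_1$.}
Let $E\subset\A$ be the invariant set formed by the equilibria and by the regular points with at least three non-negative exponents. Suppose $m_1(E)>0$. By Assumption \ref{as:dim} and Theorem \ref{thm:pesin}(a), the normalized restriction of $m_1$ to $E$ has zero entropy. By Lemma \ref{lem:erg}(a) it is carried by a $u$-null set, which contradicts Step 2. So $m_1(E)=0$.

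Since $D\varphi_t(x)f(x)=f(\varphi_t(x))$, Poincar\'e recurrence shows that $f(x)\neq0$ has exponent zero for $m_1$-almost every $x$. Let $\bar a\geq\beta$ be the Birkhoff average of $a$. For $\nu_1$-almost every $z$, recurrence gives times $t_k\to\infty$ with $z_1(t_k)\to z_1\neq0$. By (\ref{eq:z1}), the vector $z_1$ therefore has exponent $\bar a(z)>0$. There are at most two non-negative exponents, so $\chi_1(z_0)=\bar a(z)$, $\chi_2(z_0)=0$, and all other exponents are negative. In particular
\[
\int a\,d\nu_1=\int\bar a\,d\nu_1=\int\chi_1\,dm_1 .
\]
Together with Step 1 this proves (\ref{eq:cost}).

\emph{Step 4: ergodic components.}
By Steps 2 and 3 and Lemma \ref{lem:erg}(b), the normalization $m$ of $m_1$ is an SRB measure. Hence $h(m)=\int\chi_1\,dm$. By Theorem \ref{thm:pesin}(a), almost every ergodic component satisfies $h\leq\chi_1$, and equality holds in the mean. So almost every component satisfies $h=\chi_1$, and it belongs to $\SRB$ by Theorem \ref{thm:pesin}(b).
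\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be polynomial, let $X$ be compact, and let Assumptions \ref{as:int} and \ref{as:dim} hold; the latter is automatic for $n\leq3$. Then for every $\beta>0$
\[
p^*(0)=\max\{\beta,\Lambda\}.
\]
More generally, for every polynomial $g$,
\begin{equation}\label{eq:value}
p^*(g)=\max\Big\{\beta+\max_m\int g\,dm,\ \ \sup_{m\in\SRB}\Big(\chi_1(m)+\int g\,dm\Big)\Big\},
\end{equation}
where the inner maximum is over all invariant probability measures on $\A$. If $\Lambda>0$, then $\Lambda=\chi_1(m)=h(m)$ for some $m\in\SRB$.
\end{theorem}

\begin{proof}
Since $\A$ is non-empty and compact, it carries invariant probability measures. If $m$ is one of them, place it on $\{z_1=\dots=z_{r+1}=0,\ b=0\}$. There $\DD\psi=0$, $\LL V=f\cdot\nabla_{z_0}V$ and $a=\beta$. We obtain an element of $\mathcal M$, and (\ref{eq:dual}) gives $p^*(g)\geq\beta+\int g\,dm$.

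If $m\in\SRB$, then Lemma \ref{lem:erg}(c) and Proposition \ref{prop:valid} give $p^*(g)\geq\chi_1(m)+\int g\,dm$. This proves ``$\geq$'' in (\ref{eq:value}).

Conversely, let $\mu$ be optimal in (\ref{eq:dual}). By Proposition \ref{prop:structure},
\begin{equation}\label{eq:split}
p^*(g)=\int(\beta+g)\,dm_0+\int(\chi_1+g)\,dm_1 .
\end{equation}
The masses of $m_0$ and $m_1$ add up to one, and $m_1$ is a mixture of elements of $\SRB$. This proves ``$\leq$''.

Now let $g=0$. Lemma \ref{lem:erg}(c) gives $\chi_1(m)\leq\Lambda$ for all $m\in\SRB$. So (\ref{eq:value}) yields $\beta\leq p^*(0)\leq\max\{\beta,\Lambda\}$, while Proposition \ref{prop:valid} yields $\Lambda\leq p^*(0)$. Finally, if $\Lambda>0$, choose $\beta<\Lambda$. Then (\ref{eq:split}) forces $m_0=0$ and $\chi_1=\Lambda$ for almost every ergodic component of $m_1$.
\end{proof}

Because the LP is exact, the finite-time estimate (\ref{eq:ld}) becomes a property of the flow itself.

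\begin{corollary}
Under Assumptions \ref{as:int} and \ref{as:dim}, for every $\delta>0$ the volume of $\{x\in M_+:\|D\varphi_t(x)\|\geq e^{(\Lambda+\delta)t}\}$ decays exponentially as $t\to\infty$.
\end{corollary}

\begin{proof}
Take $\beta<\delta/2$. By Theorem \ref{thm:main} there is a feasible point for $g=0$ with $u\leq\Lambda+\delta/2$. Apply (\ref{eq:ld}) with $\delta/4$ in place of $\delta$.
\end{proof}

If the flow contracts volume, then $\lambda(\A)=0$, and dimension is the more informative measure of size. For $n=3$ the Kaplan--Yorke dimension of $m\in\SRB$ is then $\dim_{\rm KY}(m)=2+\chi_1(m)/|\chi_3(m)|$. Its supremum is also given by an LP.

\begin{corollary}
Let $n=3$, let Assumption \ref{as:int} hold, and let $\dv f\leq-\delta<0$ on $X$. Put
\[
\tau^*=\inf\{\tau:\ a+\tau\dv f(z_0)+\LL V+\DD\psi\leq0\text{ on }Y\text{ for some }V,\psi\in\R[z]\}.
\]
Then $\sup_{m\in\SRB}\dim_{\rm KY}(m)\leq2+\tau^*/(1+\tau^*)$. Equality holds if $\tau^*>\beta/\delta$, which is the case for all small $\beta$ when $\Lambda>0$.
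\end{corollary}

\begin{proof}
Put $\Delta(m)=-\int\dv f\,dm\geq\delta$. By (\ref{eq:value}), the function $\tau\mapsto p^*(\tau\dv f)$ is continuous and strictly decreasing, and its zero is
\[
\tau^*=\max\Big\{\max_m\frac{\beta}{\Delta(m)},\ \sup_{m\in\SRB}\frac{\chi_1(m)}{\Delta(m)}\Big\}.
\]
For $m\in\SRB$ we have $|\chi_3(m)|=\chi_1(m)+\Delta(m)$. So $\dim_{\rm KY}(m)=2+\tau/(1+\tau)$ with $\tau=\chi_1(m)/\Delta(m)$. The claims follow, since $\SRB\neq\emptyset$ when $\Lambda>0$.
\end{proof}

\subsection{An LP for the set of chaotic parameters}

Now let $f_\alpha(x)$ be polynomial in $(\alpha,x)$, where $\alpha$ ranges over a compact set $P\subset\R^l$. For $\gamma>0$ we want to approximate
\[
P_\gamma:=\{\alpha\in P:\Lambda(\alpha)\geq\gamma\}.
\]
Fix $\beta\in(0,\gamma)$ and choose $L$, $r$ and the radii (\ref{eq:radii}) uniformly in $\alpha\in P$. The operator $\LL$ now depends on $\alpha$, but neither $\LL$ nor $\DD$ differentiates in $\alpha$. As in (\ref{lp:ga}), we use a function $w$ that majorizes the indicator function of the unknown set:
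\begin{equation}\label{lp:param}
\begin{array}{rll}
q^*=\inf&\int_Pw(\alpha)\,d\alpha&\\
\text{s.t.}&w,\kappa\in\R[\alpha],\quad V,\psi\in\R[\alpha,z]&\\
&w\geq0,\quad\kappa\geq0&\text{on }P\\
&w\geq1+\kappa\,(a-\gamma)+\LL V+\DD\psi&\text{on }P\times Y.
\end{array}
\end{equation}

\begin{theorem}\label{thm:param}
Every feasible point of (\ref{lp:param}) satisfies $P_\gamma\subset K:=\{\alpha\in P:w(\alpha)\geq1\}$. Suppose in addition that Assumptions \ref{as:int} and \ref{as:dim} hold for all $\alpha\in P$. Then $\Lambda$ is upper semicontinuous on $P$, the set $P_\gamma$ is compact, and
\begin{equation}\label{eq:paramest}
q^*=\lambda(P_\gamma),\qquad\lambda(K\setminus P_\gamma)\leq\int_Pw\,d\alpha-q^*.
\end{equation}
\end{theorem}

\begin{proof}
Let $w(\alpha)<1$. Then $\kappa(a-\gamma)+\LL V+\DD\psi<0$ on the compact set $\{\alpha\}\times Y$. This remains true if $\kappa(\alpha)$ is slightly increased, so we may assume $\kappa(\alpha)>0$. Dividing by $\kappa(\alpha)$ gives a feasible point of (\ref{lp:main}) with $g=0$ and $u<\gamma$. By Proposition \ref{prop:valid}, $\Lambda(\alpha)<\gamma$. Hence $P_\gamma\subset K$.

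Now let the assumptions hold and let $\alpha\in P\setminus P_\gamma$. By Theorem \ref{thm:main} there are $V,\psi\in\R[z]$ with $a+\LL V+\DD\psi<\gamma$ on $\{\alpha\}\times Y$. This inequality persists for nearby parameters, which therefore lie outside $P_\gamma$. So $P_\gamma$ is closed. As $\gamma>0$ is arbitrary and $\Lambda\geq0$, the function $\Lambda$ is upper semicontinuous.

Every feasible $w$ satisfies $\int_Pw\,d\alpha\geq\lambda(K)\geq\lambda(P_\gamma)$. So (\ref{eq:paramest}) follows once we show $q^*\leq\lambda(P_\gamma)$.

Let $\varepsilon>0$ and choose a compact set $P'\subset P\setminus P_\gamma$ with $\lambda(P\setminus P')\leq\lambda(P_\gamma)+\varepsilon$. By the preceding argument and compactness, there are $\delta>0$, finitely many relatively open sets $U_i\subset P$ covering $P'$, and $V_i,\psi_i\in\R[z]$ such that
\[
a-\gamma+\LL V_i+\DD\psi_i\leq-\delta\quad\text{on }U_i\times Y .
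\]
Take continuous functions $\phi_i\geq0$ supported in $U_i$ such that $\phi:=\sum_i\phi_i$ is at most one on $P$ and equals one on $P'$. Then
\[
w=1-\phi,\qquad\kappa=\frac{\phi}{\delta},\qquad V=\frac1\delta\sum_i\phi_iV_i,\qquad\psi=\frac1\delta\sum_i\phi_i\psi_i
\]
satisfy the three inequalities in (\ref{lp:param}), and $\int_Pw\,d\alpha\leq\lambda(P_\gamma)+\varepsilon$.

Add $\varepsilon$ to $w$ and a sufficiently small positive constant to $\kappa$. Then all three inequalities are strict. They stay strict when the $\phi_i$ are replaced by uniformly close polynomials, because no derivative in $\alpha$ occurs. We obtain strictly feasible points with cost at most $\lambda(P_\gamma)+\varepsilon(2+\lambda(P))$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Solving the linear programs}

Suppose that $X$ and $P$ are each described by finitely many polynomial inequalities, one of which is a ball constraint. Then $Y$ and $P\times Y$ have such descriptions too, with a ball constraint for each block of variables. For a set $Z=\{g_1\geq0,\dots,g_s\geq0\}$ of this kind, let $\mathcal Q_k(Z)$ be the cone of polynomials $\sigma_0+\sum_i\sigma_ig_i$, where the $\sigma_i$ are SOS and every term has degree at most $k$. By Putinar's theorem \cite{Putinar}, a polynomial that is strictly positive on $Z$ lies in $\mathcal Q_k(Z)$ for large $k$.

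The tightening of (\ref{lp:main}) for $g=0$ is the SDP
\begin{equation}\label{sdp:1}
d_k(\beta)=\inf\{u:\ V,\psi\in\R[z]_k,\ \ u-a-\LL V-\DD\psi\in\mathcal Q_k(Y)\}.
\end{equation}
The tightening of (\ref{lp:param}) is the SDP
\begin{equation}\label{sdp:2}
\begin{array}{rl}
q_k=\inf&\int_Pw\,d\alpha\\
\text{s.t.}&w,\kappa\in\mathcal Q_k(P),\quad V,\psi\in\R[\alpha,z]_k\\
&w-1-\kappa(a-\gamma)-\LL V-\DD\psi\in\mathcal Q_k(P\times Y).
\end{array}
\end{equation}

\begin{theorem}\label{thm:sos}
Let $X$ and $P$ be as above.
\begin{enumerate}
\item Under Assumptions \ref{as:int} and \ref{as:dim}, as $k\to\infty$,
\[
d_k(\beta)\searrow\max\{\beta,\Lambda\}\qquad\text{and}\qquad\min_{1\leq i\leq k}d_k(1/i)\searrow\Lambda .
\]
\item If both assumptions hold for all $\alpha\in P$, then $q_k\searrow\lambda(P_\gamma)$. If $w_k$ is feasible for (\ref{sdp:2}) with cost at most $q_k+1/k$, then $K_k=\{\alpha\in P:w_k(\alpha)\geq1\}$ contains $P_\gamma$ and
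\[
\lambda(K_k\setminus P_\gamma)\leq q_k+1/k-\lambda(P_\gamma)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The feasible sets of the SDPs grow with $k$ and lie in those of the LPs. So the values are non-increasing and bounded below by $p^*(0)$ and $q^*$, respectively.

If $(u,V,\psi)$ is feasible for (\ref{lp:main}) with $g=0$, then $(u+\varepsilon,V,\psi)$ is strictly feasible. By Putinar's theorem it is feasible for (\ref{sdp:1}) for large $k$. With Theorem \ref{thm:main} this gives the first limit, and the second follows because $\inf_i\max\{1/i,\Lambda\}=\Lambda$.

In the same way, the strictly feasible points from the proof of Theorem \ref{thm:param} are feasible for (\ref{sdp:2}) for large $k$. Hence $q_k\to\lambda(P_\gamma)$, and the estimate is (\ref{eq:paramest}).
\end{proof}

The set $Y$ has $n(r+2)+1$ variables, and $r$ is of the order $L/\beta$. The SDPs are therefore much larger than those of \cite{Schlosser}, and we do not claim a rate of convergence.

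\section{Examples}

The following examples are analytic; we report no numerical experiments.

The first one shows how $\DD\psi$ removes an unstable orbit. Let $\dot x=x$ on $X=[-1,1]$, with $r=1$ and $\frac12<\beta<1$. The equilibrium forces $u\geq1$ in (\ref{lp:og}). In (\ref{lp:main}) take $\psi=-z_0z_1$ and $V=-\frac s2z_0^2$ with $s>0$. Then
\[
a+\LL V+\DD\psi=\beta-2z_0(bz_1+z_2)-sz_0^2\leq\beta+\frac{(BR_1+R_2)^2}{s},
\]
and the right-hand side tends to $\beta$ as $s\to\infty$.

The second example is the Lorenz family
\begin{equation}\label{eq:lorenz}
\dot x_1=\alpha_1(x_2-x_1),\qquad\dot x_2=\alpha_2x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\alpha_3x_3,
\end{equation}
with $\alpha$ in a compact box $P\subset(0,\infty)^3$. The function $x_1^2+x_2^2+(x_3-\alpha_1-\alpha_2)^2$ is strictly decreasing along trajectories outside a bounded set, uniformly in $\alpha\in P$. So Assumption \ref{as:int} holds for a large ball $X$, and Theorem \ref{thm:sos} applies on the whole box. No information on the shape or the hyperbolicity of the attractors is needed.

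For $\alpha=(10,28,8/3)$ the system has a singular-hyperbolic attractor \cite{Tucker}, which carries a measure in $\SRB$ \cite{APPV}. By Lemma \ref{lem:erg}(c) its observable exponent $\Lambda_0$ is positive. We use this to show that Assumption \ref{as:dim} cannot be dropped. Let $f_0$ be this vector field, and let $X_0$ be a positively invariant ball that contains its GA in the interior. For $\varepsilon\in[0,\frac12]$ consider
\begin{equation}\label{eq:four}
\dot x=(2-y^2)f_0(x),\qquad\dot y=(y^3-\varepsilon y)(1-y^2),\qquad X=X_0\times[-\tfrac54,\tfrac54].
\end{equation}

\begin{proposition}\label{prop:four}
The four-dimensional family (\ref{eq:four}) satisfies Assumption \ref{as:int}, and
\[
\Lambda(0)=\Lambda_0,\qquad\Lambda(\varepsilon)\geq2\Lambda_0\quad\text{for }\varepsilon>0 .
\]
Hence no method whose certificates for strict upper bounds persist under small changes of the coefficients is sharp at $\varepsilon=0$. In particular, the LP (\ref{lp:main}) with $g=0$ has value at least $2\Lambda_0$ there.
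\end{proposition}

\begin{proof}
The set $X$ is positively invariant, and the GA is the product of the Lorenz GA with $[-1,1]$. Let $\varphi^0$ be the Lorenz flow. Then $x(t)=\varphi^0_{\tau(t)}(x(0))$ with $\tau(t)=\int_0^t(2-y^2)\,ds$.

If $\varepsilon=0$ and $y(0)\neq0$, then $y(t)\to\pm1$ and $\partial y(t)/\partial y(0)\to0$, both exponentially. So $\tau(t)/t\to1$ and $\partial\tau(t)/\partial y(0)$ is bounded in $t$. The Jacobian of the flow therefore has norm $\|D\varphi^0_{\tau(t)}\|+O(1)$, which gives $\Lambda(0)=\Lambda_0$.

If $\varepsilon>0$ and $|y(0)|<\sqrt\varepsilon$, then $y(t)\to0$ and $\tau(t)/t\to2$. The Jacobian has norm at least $\|D\varphi^0_{\tau(t)}\|$, so $\Lambda(\varepsilon)\geq2\Lambda_0$.

Finally, strictly feasible points of (\ref{lp:main}) persist under small changes of $\varepsilon$. So do the strict inequalities (\ref{eq:r}) and (\ref{eq:radii}), after a slight increase of $L$ and the $C_j$. The last claim now follows from Proposition \ref{prop:valid}.
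\end{proof}

\section{Conclusion}

The LPs of \cite{Schlosser,SK} enclose everything that a system can do in the long run. We showed that convex optimization can also measure the chaos of typical trajectories. For three-dimensional polynomial flows with a non-empty GA in the interior of a basic semialgebraic constraint set, the observable exponent is the limit of a decreasing sequence of SDP values. In polynomial families of such flows, the parameters at which it is at least a given positive level have converging semialgebraic outer approximations. The only ingredient added to a Lyapunov inequality is a derivative along curves.

Our bounds are one-sided, so they can exclude observable chaos above a given strength but cannot prove that it is present. The main practical task is to reduce the size of the SDPs, for example by adapted metrics that allow a smaller jet order. We also have not treated discrete time systems such as the H\'enon map, or sums of exponents for attractors with several unstable directions.

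\begin{thebibliography}{99}
\small

\bibitem{APPV} V. Ara\'ujo, M. J. Pacifico, E. Pujals, M. Viana. Singular-hyperbolic attractors are chaotic. \emph{Trans. Amer. Math. Soc.} 361, 2009.

\bibitem{BOB} S. Ben Ovadia, D. Burguet. Generalized $u$-Gibbs measures for $C^\infty$ diffeomorphisms. arXiv:2506.18238, 2025.

\bibitem{BC} M. Benedicks, L. Carleson. The dynamics of the H\'enon map. \emph{Ann. of Math.} 133, 1991.

\bibitem{Burguet} D. Burguet. SRB measures for $C^\infty$ surface diffeomorphisms. \emph{Invent. Math.} 235, 2024.

\bibitem{BCS} J. Buzzi, S. Crovisier, O. Sarig. Continuity properties of Lyapunov exponents for surface diffeomorphisms. \emph{Invent. Math.} 230, 2022.

\bibitem{CW} N. Chandramoorthy, Q. Wang. Efficient computation of linear response of chaotic attractors with one-dimensional unstable manifolds. \emph{SIAM J. Appl. Dyn. Syst.} 21, 2022.

\bibitem{FGHC} G. Fantuzzi, D. Goluskin, D. Huang, S. Chernyshenko. Bounds for deterministic and stochastic dynamical systems using sum-of-squares optimization. \emph{SIAM J. Appl. Dyn. Syst.} 15, 2016.

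\bibitem{JP} M. Jones, M. M. Peet. A converse sum of squares Lyapunov function for outer approximation of minimal attractor sets of nonlinear systems. arXiv:2110.03093, 2021.

\bibitem{KHM} M. Korda, D. Henrion, I. Mezi\'c. Convex computation of extremal invariant measures of nonlinear dynamical systems and Markov processes. arXiv:1807.08956, 2018.

\bibitem{Lasserre} J. B. Lasserre. Computing Gaussian and exponential measures of semi-algebraic sets. \emph{Adv. Appl. Math.} 91, 2017.

\bibitem{LS} F. Ledrappier, J.-M. Strelcyn. A proof of the estimation from below in Pesin's entropy formula. \emph{Ergodic Theory Dynam. Systems} 2, 1982.

\bibitem{LY} F. Ledrappier, L.-S. Young. The metric entropy of diffeomorphisms, Part I. \emph{Ann. of Math.} 122, 1985.

\bibitem{OG} H. Oeri, D. Goluskin. Convex computation of maximal Lyapunov exponents. arXiv:2212.07565, 2022.

\bibitem{PaS} E. Paolini, E. Stepanov. Structure of metric cycles and normal one-dimensional currents. arXiv:1303.5667, 2013.

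\bibitem{Pesin} Ya. B. Pesin. Families of invariant manifolds corresponding to nonzero characteristic exponents. \emph{Math. USSR Izv.} 10, 1976.

\bibitem{PS} C. Pugh, M. Shub. Ergodic attractors. \emph{Trans. Amer. Math. Soc.} 312, 1989.

\bibitem{Putinar} M. Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42, 1993.

\bibitem{Ruelle78} D. Ruelle. An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.} 9, 1978.

\bibitem{Ruelle79} D. Ruelle. Ergodic theory of differentiable dynamical systems. \emph{Publ. Math. IH\'ES} 50, 1979.

\bibitem{Schlosser} C. Schlosser. Converging approximations of attractors via almost Lyapunov functions and semidefinite programming. arXiv:2203.02806, 2022.

\bibitem{SK} C. Schlosser, M. Korda. Converging outer approximations to global attractors using semidefinite programming. arXiv:2005.03346, 2020.

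\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.

\bibitem{Smirnov} S. K. Smirnov. Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. \emph{St. Petersburg Math. J.} 5, 1994.

\bibitem{TGD} I. Tobasco, D. Goluskin, C. R. Doering. Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. \emph{Phys. Lett. A} 382, 2018.

\bibitem{Tucker} W. Tucker. A rigorous ODE solver and Smale's 14th problem. \emph{Found. Comput. Math.} 2, 2002.

\bibitem{Walters} P. Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.

\bibitem{Yomdin} Y. Yomdin. Volume growth and entropy. \emph{Israel J. Math.} 57, 1987.

\end{thebibliography}

\end{document}
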